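# Efficient Targeted Estimation under Arbitrarily Dependent Treatment Allocation

Claude

*Autonomous unpublished manuscript*

## Summary

We study estimation of the average treatment effect when the treatments of $n$ independently sampled units are drawn jointly from a known distribution that may depend on all of their covariates. van der Laan, Balzer and Petersen (2012) proved asymptotic normality of a targeted minimum loss based estimator (TMLE) when the sample splits into order $n$ independently treated groups, under stability and entropy conditions. We assume no independence structure. Our condition on the design is that a single number, its imbalance, stays bounded. We construct weights that depend only on the design and are asymptotically optimal for all bounded outcome distributions simultaneously. The resulting TMLE is asymptotically normal around the conditional average effect after studentization, and it yields confidence intervals for the population effect. A finite sample lower bound shows that these weights give the exact local asymptotic minimax risk, conditional on the covariates. This risk agrees with the usual efficiency bound for weakly dependent designs, and can be strictly larger for others.

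*Keywords and phrases:* Adaptive matching, asymptotic normality, dependent treatment allocation, efficiency bound, local asymptotic minimax risk, targeted minimum loss based estimation (TMLE).

## 1 Introduction

Consider a study that samples $n$ units, records their baseline covariates, and only then decides who is treated. Pair matching is one way to make this decision. An investigator might instead toss a biased coin that reacts to the current covariate imbalance, or redraw the allocation until it is well balanced. In an observational study, participants may influence each other's decisions, or large groups may share an unobserved inclination to enroll. In most of these examples the sample cannot be divided into small groups that are treated independently.

van der Laan, Balzer and Petersen (2012), hereafter VBP, formulated this estimation problem and derived its canonical gradient. Their main result, Theorem 2, establishes asymptotic normality of a TMLE for known designs made up of order $n$ independent groups. It assumes asymptotic linearity of an estimated average treatment mechanism, stability of the design, convergence of variances, and an entropy condition. Efficiency and consistent variance estimation also require a consistent outcome regression.

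Much has since been learned about particular designs. Bai, Romano and Shaikh (2022) and Bai et al. (2024) give asymptotically exact inference for closely matched pairs. The bound of Hahn (1998) is attained under fine and coarse stratification (Cytrynbaum (2021); Rafi (2023); Bai et al. (2023)), and under designs based on the Gram–Schmidt walk (Cytrynbaum (2026)). Chang (2023) treats complex designs through the spectrum of their covariance matrix, and Cattaneo, He and Yu (2025) study inference under Ising assignment.

For general designs, Armstrong (2022) proves a lower bound from a one-dimensional sub-model, and points out that a given design need not attain it. Karwa and Airoldi (2026) bound the minimax rate of a fixed design, and show that inverse probability weighting can miss this rate. To our knowledge, the best attainable *variance* under a general strongly dependent design has not been determined, and no estimator has been shown to attain it with valid inference. This article does both, conditionally on the covariates.

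### 1.1 Organization of article

Section 2 defines the estimation problem. Section 3 constructs the weights and gives the information bound. Section 4 presents the TMLE, and Section 5 establishes its asymptotic normality and efficiency. Section 6 treats specific designs. The Appendix contains the proofs and states the standard results we use.

### 1.2 Novel contributions of this article

Theorem 2 extends efficient, asymptotically normal targeted estimation from the grouped designs of VBP to designs of bounded imbalance. It needs neither an entropy integral nor an estimate of the average treatment mechanism. Theorems 1 and 3 identify the efficiency bound for these designs, with its exact constant, at every outcome distribution.

Several ingredients come from earlier work. Our imbalance is a rescaling of the worst-case expected error of Chen, Valiant and Valiant (2020), whose semidefinite relaxation we also use; its Euclidean version appears in Brown-Cohen (2021). Trading variance against worst-case bias is classical (Donoho (1994); Armstrong and Kolesár (2021); Hirshberg and Wager (2021)). The lower bound starts from the van Trees argument (Gill and Levit (1995)). The new step is a logarithmic penalty on the imbalance. Its first order condition makes one set of weights optimal for every variance function, on every set of allocations, and against every estimator.

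## 2 Definition of Statistical Estimation Problem

### 2.1 Observed data and statistical model

Let $(W_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, be i.i.d., with $W_i\in\mathbb R^d$ and outcomes in $[0,1]$. Given all of these variables, $A^n\in\{0,1\}^n$ has a known distribution $g^n(\cdot\mid W^n)$. We observe $(W_i,A_i,Y_i=Y_i(A_i))$. The distribution $Q_W$ of $W$ and the conditional distribution $Q_Y(\cdot\mid a,w)$ of $Y(a)$, given $W=w$, are unrestricted.

Write $\bar Q(a,w)$ and $\sigma^2(a,w)$ for the mean and variance of $Q_Y$, and let $\bar Q(w)=\bar Q(1,w)-\bar Q(0,w)$. A subscript $0$ marks true values. The symbols $E_n$ and $P_n$ denote expectation and probability given $W^n$.

One may relabel the units by a uniformly random permutation before the analysis. This produces another known design, to which all our results apply. Conditioning on $W^n$ then amounts to conditioning on the unordered covariates.

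### 2.2 Target statistical parameter

We consider the population effect and the conditional effect (Balzer, Petersen and van der Laan (2015)),
$$\psi_0=E\bar Q_0(W),\qquad \Psi_n(Q)=\frac1n\sum_{i=1}^n\bar Q(W_i).$$
Their scaled difference $X_{W,n}=\sqrt n\{\Psi_n(Q_0)-\psi_0\}$ involves neither the design nor the estimator. It converges in distribution to $N(0,\sigma_W^2)$, where $\sigma_W^2=\mathrm{Var}\,\bar Q_0(W)$.

## 3 The efficient weights and the information bound

Call $x=(i,a)$ a *cell*, and call it observed if $A_i=a$. We identify a function of $(a,w)$ with the vector in $\mathbb R^{2n}$ of its values at $(a,W_i)$, and we multiply vectors coordinatewise. With $c_{i,a}=2a-1$, we have $\Psi_n(Q)=c^\top\bar Q/n$.

A *weighting* is a vector $H=H(A^n,W^n)\in\mathbb R^{2n}$ that vanishes at unobserved cells. We abbreviate $H_i=H_{i,A_i}$. The usual clever covariate is the weighting $H(\pi)$ with
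$$H_i(\pi)=\frac{A_i}{\pi_i}-\frac{1-A_i}{1-\pi_i}.$$
In general, $H_i$ may depend on the treatments of all units.

Fix $p\in\{2,\infty\}$. For $f\in\mathbb R^{2n}$, let $|f|_2^2=f^\top f/(2n)$ and $|f|_\infty=\max_x|f_x|$. For random vectors, let
$$\langle h,h'\rangle=\frac1nE_nh^\top h',\qquad \|h\|^2=\langle h,h\rangle,\qquad B(h)^2=\sup_{|f|_p\le1}\frac1nE_n(h^\top f)^2 .$$
Define the *imbalance* of a weighting and of the design by
$$\beta(H)=B(H-c),\qquad \beta_n=\min_H\beta(H).$$
The choice $p=\infty$ gives the smaller imbalance. The choice $p=2$ will allow outcome regressions with no smoothness.

For $\eta\in(0,1]$, let
$$\hat H^\eta\in\arg\min_H\ \big\{\|H\|^2+\eta\log(1+\beta(H))\big\}.\tag{3.1}$$
Let $H^\eta$ be $\hat H^\eta$ with its $N=\lceil1/\eta\rceil$ coordinates of largest absolute value set to zero. Both minimizations above concern continuous coercive functions on a finite-dimensional space, once allocations of probability zero are discarded. We fix minimizers that are measurable in $W^n$.

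The weighting $H^\eta$ uses no information about the outcomes. We measure its performance by
$$s_n^2(H)=\frac1n\sum_{i=1}^nH_i^2\sigma_0^2(A_i,W_i).$$
Let $\mathcal N_\delta$ be the set of $Q_Y$ with $(1-\delta)Q_{Y,0}\le Q_Y\le(1+\delta)Q_{Y,0}$ at every $(a,w)$.

**Theorem 1.** *Let $n$, $g^n$ and $Q_{Y,0}$ be arbitrary.*

**Comparison with other weightings:** *For every weighting $H$,*
$$E_n\{s_n^2(H^\eta)-s_n^2(H)\}_+\le\eta\,\beta(H)/4 .\tag{3.2}$$

**Comparison with all estimators:** *Suppose that $W_1,\ldots,W_n$ are distinct and $0<\sqrt\eta<\delta<1$. For every estimator $T$, possibly depending on $Q_{Y,0}$, and every set $\Omega$ of allocations,*
$$\sup_{Q\in\mathcal N_\delta}nE_{n,Q}\big[1_\Omega\{T-\Psi_n(Q)\}^2\big]\ \ge\ (1-\delta)\Big(1-\frac\eta{\delta^2}\Big)^2\Big\{E_n\big[1_\Omega s_n^2(H^\eta)\big]-\sqrt\eta\Big\}.\tag{3.3}$$

The proof is in Appendix A. A remark there explains why we will assume bounded imbalance. For $p=\infty$ and distinct covariates, it is necessary for any estimator to have conditional mean squared error $O(1/n)$ uniformly over the model.

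## 4 A targeted minimum loss-based estimator (TMLE)

Let $H$ be a weighting.

**Initial estimator:** Let $\bar Q^0$ be a fixed function with values in $[0,1]$. It may be a constant or a fit from an earlier study, and it need not be close to $\bar Q_0$.

**Sub-model and loss function:** Using $W^n$ only, divide the units into strata $I_1,\ldots,I_k$, the smallest of which has size $m$. For $i\in I_j$, put $\bar Q^0(\epsilon)(a,W_i)=\bar Q^0(a,W_i)+\epsilon_{j,a}$. We use the loss $\sum_i(2A_i-1)H_i\{Y_i-\bar Q^0(\epsilon)(A_i,W_i)\}^2$.

**Update:** The score equations are solved by
$$\epsilon_{j,a}=\frac{\sum_{i\in I_j}H_{i,a}\{Y_i-\bar Q^0(a,W_i)\}}{\sum_{i\in I_j}H_{i,a}},$$
which we set to zero if the denominator vanishes. Under our conditions the denominators have sign $2a-1$ with probability tending to one, and this solution then minimizes the loss. Denote the updated fit by $\bar Q_n^*$.

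**Substitution estimator:** The TMLE is $\psi_n^*=\psi_n^*(H)=c^\top\bar Q_n^*/n$.

### 4.1 Choice of the strata

Let $r$ be the vector $\bar Q_0-\bar Q^0$, centered within each set $I_j\times\{a\}$. The strata enter our results through
$$\rho_n=|r|_p+\sqrt n/m .$$

One choice works for every data distribution when $p=2$. Take nested finite partitions $\mathcal P_n$ of $\mathbb R^d$ that generate the Borel sets and have at most $n^{1/6}$ elements. Merge each element containing fewer than $n^{2/3}$ units into the most populated element. Then $\sqrt n/m\le n^{-1/6}$, and at most $n^{5/6}$ units are moved. Since stratum means are least squares fits, $f=\bar Q_0-\bar Q^0$ satisfies
$$E|r|_2^2\le\frac12\sum_aE\{f(a,W)-E(f(a,W)\mid\mathcal P_n)\}^2+4n^{-1/6}.$$
This tends to zero by martingale convergence. Conditional expectations are contractions, so the convergence is uniform over totally bounded subsets of $L^2$.

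For $p=\infty$, suppose that $W$ has a density bounded below on a cube that supports it, and that $f$ is Hölder continuous of some positive order. With the finest dyadic partition allowed above, no merging occurs with probability tending to one. Hence $\rho_n=O_P(n^{-\nu})$ for some $\nu>0$.

### 4.2 Statistical inference

We estimate the two variance components by
$$\hat s_n^2=\frac1n\sum_iH_i^2\{Y_i-\bar Q_n^*(A_i,W_i)\}^2,\qquad \hat\sigma_W^2=\frac1n\sum_i\{\bar Q_n^*(W_i)-\psi_n^*\}^2,$$
and put $\hat\sigma_n^2=\hat\sigma_W^2+\hat s_n^2$.

## 5 Theorems establishing asymptotic normality and efficiency

**Theorem 2.** *Let $H=H^{\eta_n}$ and $s_n=s_n(H)$. Assume the following.*

**Bounded imbalance:** $\beta_n=O_P(1)$.

**Slowly vanishing penalty:** *$\eta_n\to0$, and $\eta_n\log(1/\rho_n)\to\infty$ in probability.*

**Nondegenerate outcome:** $E\{\sigma_0^2(0,W)+\sigma_0^2(1,W)\}>0$.

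*Then the following conclusions hold.*

**First order expansion:**
$$\sqrt n(\psi_n^*-\psi_0)=\frac1{\sqrt n}\sum_{i=1}^n\Big[\bar Q_0(W_i)-\psi_0+H_i\{Y_i-\bar Q_0(A_i,W_i)\}\Big]+o_P(1).\tag{5.1}$$

**Variance estimation:** *Both $s_n$ and $1/s_n$ are $O_P(1)$. Moreover, $\hat s_n-s_n\to0$ and $\hat\sigma_W\to\sigma_W$ in probability.*

**Asymptotic normality:** $\sqrt n\{\psi_n^*-\Psi_n(Q_0)\}/\hat s_n\Rightarrow N(0,1)$.

**Population effect:** *For every $t>0$,*
$$\limsup_nP\big(\sqrt n|\psi_n^*-\psi_0|\ge t\hat\sigma_n\big)\le e^{-t^2/2}.\tag{5.2}$$
*If, in addition,*
$$E_n\phi(s_n)-E\phi(s_n)\to0\ \text{ in probability for every bounded Lipschitz }\phi,\tag{5.3}$$
*then $\sqrt n(\psi_n^*-\psi_0)/\hat\sigma_n\Rightarrow N(0,1)$.*

**Other weightings:** *The same conclusions hold for any $H$ with $\beta(H)=O_P(1)$ and $\max_i|H_i|=o_P(\sqrt n)$. In that case the penalty condition is replaced by $\rho_n=o_P(1)$.*

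If $\rho_n$ decreases at any polynomial rate, one may take $\eta_n=1/\log\log n$ for large $n$. More generally, $E\rho_n\le a_n\to0$ permits $\eta_n=\{\log(1/a_n)\}^{-1/2}$. By Section 4.1, for $p=2$ a single sequence $\eta_n$ therefore serves any totally bounded class of regressions, however large its entropy.

By (5.2), the interval $\psi_n^*\pm2.45\,\hat\sigma_n/\sqrt n$ has asymptotic coverage at least $0.95$. Under (5.3), the usual multiplier $1.96$ is asymptotically exact. Condition (5.3) holds if $s_n$ converges to a constant, and it also allows random limits. It excludes designs whose precision reacts to $X_{W,n}$ itself.

We next show that the variance is optimal. For a sequence of estimators $T$ and a sequence of weightings $H$, define
$$\mathcal R(T)=\lim_{\delta\downarrow0}\lim_{M\uparrow\infty}\limsup_n\sup_{Q\in\mathcal N_\delta}E_{n,Q}\min\big[n\{T_n-\Psi_n(Q)\}^2,M\big],$$
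$$\mathcal V(H)=\lim_{M\uparrow\infty}\limsup_nE_n\min\{s_n^2(H),M\}.$$

**Theorem 3.** *For each $n$, fix distinct covariate values. Suppose that $\sup_n\beta_n<\infty$ and $\rho_n\to0$. Then $V^*=\lim_{\eta\downarrow0}\mathcal V(H^\eta)$ exists and is finite, and*
$$\inf_T\mathcal R(T)=V^*=\lim_{\eta\downarrow0}\mathcal R\big(\psi^*(H^\eta)\big).$$
*The infimum is over all estimator sequences, including those that depend on $Q_{Y,0}$. In addition, $\mathcal V(H^{\eta_n})\le V^*$ for every sequence $\eta_n\to0$.*

## 6 Designs of bounded imbalance

**Theorem 4.** *Let $p=2$, and let $\alpha>0$ and $L<\infty$ be constants. Let $\eta_n\to0$ with $\eta_n\log n\to\infty$.*

**Bounded covariance:** *Suppose that $\pi_i=P_n(A_i=1)\in[\alpha,1-\alpha]$ and that the eigenvalues of $\mathrm{Cov}(A^n\mid W^n)$ are at most $L$. Then $\beta(H(\pi))\le2\sqrt L/\alpha$ and $\|H^{\eta_n}-H(\pi)\|\to0$.*

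**Unit-specific mechanisms:** *Suppose that the same eigenvalue bound holds, that $P_n(A_i=1)=g_i(W_i)$, and that $\bar g=n^{-1}\sum_ig_i$ takes values in $[\alpha,1-\alpha]$. Then the randomly relabelled design satisfies the preceding hypotheses with $\pi_i=\bar g(W_i)$ and with $L+1/2$ in place of $L$.*

**Sequential positivity:** *If $\pi_i=P_n(A_i=1\mid A_1,\ldots,A_{i-1})\in[\alpha,1-\alpha]$, then $\beta(H(\pi))\le1/\alpha$.*

**Latent group probabilities:** *Suppose that $W^n$ determines a partition into at most $J_n$ groups. The groups have unobserved probabilities $U_j\in[\alpha,1-\alpha]$, with any known joint distribution given $W^n$. Given these, units are treated independently, with probability $\pi_i=U_j$ for $i$ in group $j$. Then $\beta_n\le1/\alpha$. If $\eta_n\log(n/J_n)\to\infty$, then $\|H^{\eta_n}-H(\pi)\|\to0$.*

### 6.1 Matching, biased coins and peer influence

Independent groups of size at most $q$ give $L=q/4$, whatever the matching algorithm. The second case of Theorem 4 thus covers the designs of VBP with bounded groups, positivity, and $P_n(A_i=1)=g_i(W_i)$.

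For these designs, replacing $H^{\eta_n}$ by $H(\pi)$ changes (5.1) by $o_P(1)$, and turns the summand into their efficient influence curve. Also, $s_n^2(H(\pi))$ has conditional variance $O(1/n)$, and its conditional mean is an average of bounded i.i.d. variables. Hence (5.3) holds. Using $H(\pi)$ directly, we obtain efficiency and asymptotically exact Wald intervals for $\psi_0$ at every nondegenerate distribution.

The third case requires no mixing. It includes biased coin and minimization procedures whose probabilities stay away from $0$ and $1$. It also includes Ising models with bounded local fields, even those with long-range dependence, because positivity given all other treatments implies sequential positivity. Finally, conditioning any design on an event of probability $a$ multiplies $\beta_n$ by at most $a^{-1/2}$, so rerandomized versions of these designs are covered when $a$ stays away from zero.

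### 6.2 A design for which the canonical gradient is too optimistic

Let $W$ be uniform on $[0,1]$. Form groups from $J_n$ equal intervals, where $J_n\to\infty$ and $J_n/n\to0$. Let the $U_j$ be i.i.d. uniform on $\{1/4,3/4\}$, and let $Q_{Y,0}$ be Bernoulli$(1/2)$ everywhere.

Every unit is treated with probability $1/2$, so the canonical gradient gives asymptotic variance $1$. In contrast, for slowly vanishing $\eta_n$, Theorems 2 and 4 give $\sqrt n(\psi_n^*-\psi_0)\Rightarrow N(0,4/3)$, because
$$s_n^2\to\tfrac14E\{1/U_j+1/(1-U_j)\}=4/3 .$$

Here the larger value is also a lower bound without conditioning on the covariates. Give each interval and arm its own success probability. Draw these independently from a smooth density with support $[(1-\delta)/2,(1+\delta)/2]$ and finite Fisher information $I_\delta$. They remain independent a posteriori. Let $n_{j,a}$ count the units of group $j$ in arm $a$. By the van Trees inequality, $n$ times the Bayes mean squared error for the population effect is at least
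$$\frac n{J_n^2}\sum_{j,a}E\Big\{\frac{4n_{j,a}}{1-\delta^2}+I_\delta\Big\}^{-1}.$$
Jensen's inequality, given $U_j$, shows that the lower limit of this expression is at least $\frac43(1-\delta^2)$.

## 7 Summary

For designs of bounded imbalance, the weighting $H^\eta$ plays the role that inverse treatment probabilities play under independent assignment. It determines the efficiency bound and gives a TMLE with valid confidence intervals.

The results have limits. As in Theorem 2 of VBP, the design must be known. Our general lower bounds concern the conditional effect, given the covariates. We analyze a particular TMLE that is consistent for the outcome regression by construction, so the theorem of VBP remains the relevant one for a data-adaptive fit with a misspecified limit. Finally, (3.1) has a variable for every allocation and observed cell, and we have not studied how to solve it quickly.

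## A Appendix: Proof of Theorem 1

Throughout the Appendix, $b=H-c$, $\hat H=\hat H^\eta$ and $\hat\beta=\beta(\hat H)$. Let $D$ be the diagonal matrix of the cell variances $\sigma_{0,x}^2\le1/4$.

The map $B$ is a seminorm, and $B(1_\Omega fh)\le|f|_\infty B(h)$ for a fixed vector $f$. If $f_1,\ldots,f_k$ have disjoint supports, averaging over random signs in $\sum_l\pm f_l$ gives
$$\sum_lE_n(h^\top f_l)^2\le nB(h)^2\Big|\sum_lf_l\Big|_p^2 .\tag{A.1}$$
In particular, $\|fh\|\le|f|_pB(h)$.

**Lemma A.1.**

1. *Every weighting satisfies $\beta(H)\ge1$, $\|H\|^2\le2\beta(H)^2$, and $\|fH\|\le(\beta(H)+\sqrt2)|f|_p$.*
2. *We have $\|H^\eta\|^2\le\|\hat H\|^2\le3\beta_n^2$ and $E_n\max_i(H_i^\eta)^2\le3\eta\beta_n^2n$. Both $\hat\beta$ and $\beta(H^\eta)$ are at most $\exp(5\beta_n^2/\eta)$.*
3. *Every weighting $h$ satisfies*
$$2|\langle\hat H,h\rangle|\le\eta B(h)/(1+\hat\beta).\tag{A.2}$$

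*Proof.* (1) Let $P$ be the projection onto the observed cells. On each of the $n$ unobserved cells, $|b_x|=1$. Thus $1+\|Pb\|^2=\|b\|^2\le\beta(H)^2$, and $\|H\|\le1+\|Pb\|\le\sqrt2\beta(H)$. The last claim follows from $\|fH\|\le\|fb\|+\|fc\|$ and $\|fc\|=\sqrt2|f|_2$.

(2) At a weighting that attains $\beta_n$, the objective in (3.1) is at most $3\beta_n^2$. Hence $\|\hat H\|^2\le3\beta_n^2$ and $1+\hat\beta\le\exp(3\beta_n^2/\eta)$. After trimming, $\max_i(H_i^\eta)^2\le\hat H^\top\hat H/N$.

The vector $u=\hat H-H^\eta$ has at most $N\le2/\eta$ nonzero coordinates, so $(u^\top f)^2\le N\sum_x\hat H_x^2f_x^2$. By (1), $B(u)\le\sqrt{2N}(1+\hat\beta)$. Therefore $\beta(H^\eta)\le(1+2/\eta)(1+\hat\beta)\le\exp(5\beta_n^2/\eta)$.

(3) For $t>0$, moving from $\hat H$ to $\hat H\pm th$ changes the objective by at most
$$\pm2t\langle\hat H,h\rangle+t^2\|h\|^2+\eta tB(h)/(1+\hat\beta).$$
The change is nonnegative. Divide by $t$ and let $t\downarrow0$. □

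**Proof of (3.2).** Let $\Omega=\{s_n^2(\hat H)>s_n^2(H)\}$ and $h=1_\Omega D(\hat H-H)$. Convexity and (A.2) give
$$E_n\{s_n^2(\hat H)-s_n^2(H)\}_+\le2\langle\hat H,h\rangle\le\frac{\eta\{\hat\beta+\beta(H)\}}{4(1+\hat\beta)}\le\frac{\eta\beta(H)}4 .$$
Now use $s_n^2(H^\eta)\le s_n^2(\hat H)$.

**Proof of (3.3).** We may assume $|T|\le1$.

*Step 1: a Bayes bound for each allocation.* Let $\mathcal K$ be the set of positive semidefinite $2n\times2n$ matrices whose diagonal entries all equal $\eta$. Take $K\in\mathcal K$, draw $\xi\sim N(0,K)$, and put $\theta_x=\delta\tanh(\xi_x/\delta)$. At each cell define
$$Q_\xi(dy\mid x)=\{1+\theta_x(y-\bar Q_{0,x})\}\,Q_{Y,0}(dy\mid x),$$
and leave $Q_{Y,0}$ unchanged elsewhere. Since the covariates are distinct, this defines an element of $\mathcal N_\delta$. Its mean vector is $\bar Q_0+D\theta$. The derivatives $\theta_x'=d\theta_x/d\xi_x$ lie in $[0,1]$ and have a common mean $\mu\ge1-\eta/\delta^2$.

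Fix an allocation, and let $S$ be the score for $\xi$. Given $\xi$, its coordinates are independent and centered. They vanish at unobserved cells and satisfy $E_\xi S_x^2\le\sigma_{0,x}^2/(1-\delta)$. Put $\Delta=n\{T-\Psi_n(Q_\xi)\}$. Then
$$\nabla_\xi E_\xi\Delta=E_\xi(\Delta S)-D(c\,\theta').$$
For any $v$, and $u=Kv$, Gaussian integration by parts yields
$$\mu\,u^\top Dc=E\{\Delta(u^\top S-v^\top\xi)\}.$$
The two terms $u^\top S$ and $v^\top\xi$ are uncorrelated. By the Cauchy–Schwarz inequality,
$$(1-\delta)\mu^2(u^\top Dc)^2\le E\Delta^2\cdot(u^\top DPu+v^\top Kv).\tag{A.3}$$

Let $H$ minimize the nonnegative quadratic
$$\ell(H,K)=H^\top DH+b^\top DKDb$$
over vectors supported on the observed cells, and choose $v=-Db$. The first order condition is $DH=DPu$. It implies $u^\top DPu=u^\top DH=H^\top DH$. Since $Dc=DH+v$, both $u^\top Dc$ and the last factor in (A.3) equal $\ell(H,K)$. Thus
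$$E\Delta^2\ge(1-\delta)\mu^2\min_H\ell(H,K).$$

*Step 2: duality.* The law of $A^n$ does not depend on $\xi$. Averaging over allocations in $\Omega$ and maximizing over $K$, we see that the left side of (3.3) is at least
$$(1-\delta)\mu^2\sup_{K\in\mathcal K}\inf_H\ n^{-1}E_n[1_\Omega\ell(H,K)].$$
The last expression is convex in $H$ and affine in $K$, and $\mathcal K$ is compact and convex. By Sion's theorem and semidefinite duality, the bound equals
$$(1-\delta)\mu^2\inf_{H,\Lambda}\big\{E_n[1_\Omega s_n^2(H)]+\eta\lambda\big\},\qquad\lambda=\mathrm{tr}(\Lambda)/n.\tag{A.4}$$
Here $\Lambda$ ranges over diagonal matrices with $\Lambda\succeq E_n[1_\Omega Dbb^\top D]$.

*Step 3: comparison with $\hat H$.* Fix such a pair $(H,\Lambda)$ and a set $G$ of cells. Discard the cells outside $G$, use convexity, and apply (A.2) to $h=1_\Omega1_GD(H-\hat H)$. Since $B(h)\le B(1_\Omega1_GDb)+\hat\beta/4$, we obtain
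$$E_n\big[1_\Omega\{s_n^2(\hat H)-s_n^2(H)\}\big]\le\frac14\|1_{G^c}\hat H\|^2+\frac{\eta B(1_\Omega1_GDb)}{1+\hat\beta}+\frac\eta4 .\tag{A.5}$$

If $p=\infty$, let $G$ contain all cells. Then $B(1_\Omega Db)\le\sqrt\lambda\le\lambda+1/4$. The right side of (A.5) is at most $\eta\lambda+\eta/2$.

If $p=2$, let $G=\{x:\Lambda_{xx}\le t\}$ with $t=(\hat\beta+\sqrt2)^2/(8\eta)$. At most $n\lambda/t$ cells lie outside $G$. By Lemma A.1(1), the first term in (A.5) is at most $(\hat\beta+\sqrt2)^2\lambda/(8t)=\eta\lambda$. Also $B(1_\Omega1_GDb)\le\sqrt{2t}$, so the second term is at most $\sqrt{\eta/2}$.

In both cases (A.5) is at most $\eta\lambda+\sqrt\eta$. Inserting this into (A.4) and using $s_n^2(\hat H)\ge s_n^2(H^\eta)$ proves (3.3). □

*Remark.* Take $p=\infty$, let $\Omega$ contain all allocations, and let $Q_{Y,0}$ be Bernoulli$(1/2)$. Then $\lambda\ge\beta_n^2/16$ in (A.4). Fixing $\delta$ and $\eta$ shows that the worst-case conditional mean squared error cannot be $O(1/n)$ unless $\beta_n$ is bounded.

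## B Appendix: Proof of Theorem 2

We first give an expansion that holds under every $Q_Y$. In the lemma, $e_i=Y_i-\bar Q(A_i,W_i)$, and $r$ is formed from $\bar Q-\bar Q^0$.

**Lemma B.1.** *Let $H$ be a weighting, let $\beta=\beta(H)$, and suppose $m\ge\sqrt n$. Then*
$$\sqrt n\{\psi_n^*-\Psi_n(Q)\}=X_{Y,n}+V_n+R_n,\qquad\bar Q_n^*-\bar Q=\gamma-r,$$
*where $X_{Y,n}=n^{-1/2}\sum_iH_ie_i$ and $V_n=n^{-1/2}b^\top r$. We have $E_nV_n^2\le\beta^2|r|_p^2$. Both $E_n\min(|R_n|,1)$ and $E_n\min(|\gamma|_\infty,1)$ are at most $10\beta^2\sqrt n/m$.*

*Proof.* The bound on $V_n$ follows from the definition of $\beta$. For $l=(j,a)$, let $1_l$ be the indicator of $I_j\times\{a\}$, and put
$$z_l=b^\top1_l,\qquad t_l=\sum_{i\in I_j}H_{i,a}e_i+b^\top(1_lr).$$
Given $(W^n,A^n)$, the $e_i$ are independent and centered. By (A.1), Lemma A.1(1) and $|r|_\infty\le2$,
$$\sum_lE_nz_l^2\le n\beta^2,\qquad\sum_lE_nt_l^2\le n\|H\|^2/4+4n\beta^2\le9n\beta^2 .$$
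The event $F=\{\max_l|z_l|\le m/2\}$ therefore satisfies $P_n(F^c)\le4n\beta^2/m^2\le4\beta^2\sqrt n/m$.

Note that $c^\top(1_lr)=0$. On $F$, the formula for the update shows that $\gamma$ is constant on $I_j\times\{a\}$, with value
$$\gamma_l=\frac{t_l}{(2a-1)|I_j|+z_l},\qquad|\gamma_l|\le2|t_l|/m .$$
On $F$ we also have $\sum_iH_i\{Y_i-\bar Q_n^*(A_i,W_i)\}=0$. Adding this to $c^\top(\bar Q_n^*-\bar Q)$ gives
$$n\{\psi_n^*-\Psi_n(Q)\}=\sum_iH_ie_i-b^\top(\bar Q_n^*-\bar Q)=\sum_iH_ie_i+b^\top r-\sum_lz_l\gamma_l .$$
By the Cauchy–Schwarz inequality, $E_n1_F|R_n|\le6\beta^2\sqrt n/m$ and $E_n1_F|\gamma|_\infty\le6\beta\sqrt n/m$. Adding $P_n(F^c)$ completes the proof. □

Both kinds of weighting in Theorem 2 satisfy
$$\|H\|=O_P(1),\qquad\max_i|H_i|=o_P(\sqrt n),\qquad\beta(H)^2\rho_n=o_P(1).\tag{B.1}$$
This follows from Lemma A.1. For $H^{\eta_n}$, the last property uses
$$\beta(H^{\eta_n})^2\rho_n\le\exp\big[\{10\beta_n^2-\eta_n\log(1/\rho_n)\}/\eta_n\big].$$
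In particular, $m\ge\sqrt n$ with probability tending to one. By Lemma B.1, $V_n$, $R_n$ and $|\gamma|_\infty$ are $o_P(1)$. This proves (5.1).

*Size of $s_n$.* We have $s_n^2\le H^\top H/n=O_P(1)$. In the other direction,
$$s_n\ge\frac1nH^\top(c\,\sigma_0)=\frac1n\sum_x\sigma_{0,x}+\frac1nb^\top(c\,\sigma_0).$$
The first term converges to a positive constant. The second has conditional second moment at most $\beta(H)^2/n$, which is $o_P(1)$ because $\rho_n\ge n^{-1/2}$.

*Variance estimation.* By the triangle inequality,
$$\Big|\hat s_n-\Big(\frac1n\sum_iH_i^2e_i^2\Big)^{1/2}\Big|\le\Big(\frac1n\sum_xH_x^2r_x^2\Big)^{1/2}+|\gamma|_\infty\Big(\frac{H^\top H}n\Big)^{1/2}.$$
The right side is $o_P(1)$, since $\|rH\|\le(\beta(H)+\sqrt2)\rho_n$. Given $(W^n,A^n)$, the average $n^{-1}\sum_iH_i^2e_i^2$ has mean $s_n^2$ and variance at most $n^{-2}\sum_iH_i^4=o_P(1)$. Hence $\hat s_n-s_n\to0$ in probability. Consistency of $\hat\sigma_W$ follows from $|\bar Q_n^*-\bar Q_0|_2\le\rho_n+|\gamma|_\infty$ and the law of large numbers.

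*Limit distributions.* The Berry–Esseen theorem, applied conditionally, gives
$$\sup_z\big|P(X_{Y,n}/s_n\le z\mid W^n,A^n)-\Phi(z)\big|\le\frac{C\max_i|H_i|}{\sqrt n\,s_n}=o_P(1).$$
This proves the claim for $\Psi_n(Q_0)$.

The pair $(X_{W,n},s_n)$ is tight and is a function of $(W^n,A^n)$. Every subsequence therefore has a further subsequence along which
$$(X_{W,n},\,s_n,\,X_{Y,n}/s_n)\Rightarrow(\sigma_WZ_1,\,s,\,Z_2).$$
Here $s>0$, both $Z_1$ and $Z_2$ are standard normal, and $Z_2$ is independent of $(Z_1,s)$. If $\sigma_W=0$, we choose $Z_1$ independent of the other variables. Along this subsequence,
$$\frac{\sqrt n(\psi_n^*-\psi_0)}{\hat\sigma_n}\Rightarrow\frac{\sigma_WZ_1+sZ_2}{(\sigma_W^2+s^2)^{1/2}} .$$
The square of the limit is at most $Z_1^2+Z_2^2\sim\chi_2^2$, which gives (5.2).

Under (5.3), $\mathrm{Cov}\{\chi(X_{W,n}),\phi(s_n)\}\to0$ for all bounded Lipschitz $\chi$ and $\phi$. Then $s$ is independent of $Z_1$, and the limit is standard normal. □

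## C Appendix: Proof of Theorem 3

Let $\bar\beta=\sup_n\beta_n$. By Lemma A.1, $\mathcal V(H^\eta)\le\bar\beta^2$. For $Q\in\mathcal N_\delta$ we have $|\bar Q-\bar Q_0|_\infty\le\delta/2$ and $\sigma^2\le(1+\delta)\sigma_0^2$.

*Upper bound.* Fix $\eta$, and apply Lemma B.1 to $H^\eta$ under $Q\in\mathcal N_\delta$. Then $|r|_p\le\rho_n+\delta$, and $E_{n,Q}\min(|R_n|,1)\to0$ uniformly in $Q$. The truncated loss is bounded and Lipschitz, so $R_n$ may be dropped.

Given $A^n$, the term $V_n$ is constant, and $X_{Y,n}$ is centered with variance at most $(1+\delta)s_n^2(H^\eta)$. Jensen's inequality gives
$$E_{n,Q}\min\{(X_{Y,n}+V_n)^2,M\}\le(1+\delta)E_n\min\{s_n^2(H^\eta),M\}+e^{10\bar\beta^2/\eta}(\rho_n+\delta)^2 .$$
Consequently,
$$\mathcal R(\psi^*(H^\eta))\le\mathcal V(H^\eta).\tag{C.1}$$

*Lower bound.* We transfer (3.3) to the truncated loss. Let $H^\circ$ attain $\beta_n$, and define
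$$T^\circ=\Psi_n(Q_0)+\frac1n\sum_iH_i^\circ\{Y_i-\bar Q_0(A_i,W_i)\},\qquad\Omega=\{H^{\circ\top}H^\circ\le Ln\}.$$
Then $P_n(\Omega^c)\le2\bar\beta^2/L$. Under $Q\in\mathcal N_\delta$, the scaled error $Z^\circ=\sqrt n\{T^\circ-\Psi_n(Q)\}$ equals $X+V$, where
$$X=n^{-1/2}\sum_iH_i^\circ e_i,\qquad V=n^{-1/2}(H^\circ-c)^\top(\bar Q-\bar Q_0).$$
These satisfy $E_{n,Q}1_\Omega X^4\le3L^2$ and $E_nV^2\le\bar\beta^2\delta^2/4$.

Given an estimator $T$ and $\zeta>0$, let $T'$ be the projection of $T$ onto $[T^\circ-\zeta/\sqrt n,\,T^\circ+\zeta/\sqrt n]$. Write $Z$ and $Z'$ for the scaled errors of $T$ and $T'$. If $|Z^\circ|\le\zeta$, the interval contains the target, so $|Z'|\le\min(|Z|,2\zeta)$. Otherwise $|Z'|\le2|Z^\circ|$. Moreover,
$$(Z^\circ)^21\{|Z^\circ|>\zeta\}\le16X^4/\zeta^2+4V^2 .$$
It follows that
$$E_{n,Q}1_\Omega(Z')^2\le E_{n,Q}\min(Z^2,4\zeta^2)+192L^2/\zeta^2+4\bar\beta^2\delta^2 .$$

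Apply (3.3) to $T'$, with $\eta<\delta^2$. For every $t>0$,
$$\begin{aligned}\sup_{Q\in\mathcal N_\delta}E_{n,Q}\min(Z^2,4\zeta^2)\ \ge\ &(1-\delta)\Big(1-\frac\eta{\delta^2}\Big)^2\Big[E_n\min\{s_n^2(H^\eta),t\}-\frac{2t\bar\beta^2}L-\sqrt\eta\Big]\\&-\frac{192L^2}{\zeta^2}-4\bar\beta^2\delta^2 .\end{aligned}$$
Take the upper limit in $n$. Then let $\zeta$, $L$ and $t$ tend to infinity, in this order. Finally let $\eta\downarrow0$ and then $\delta\downarrow0$. We obtain
$$\mathcal R(T)\ge\limsup_{\eta\downarrow0}\mathcal V(H^\eta).$$
Together with (C.1), this proves that $V^*$ exists and that both equalities hold.

Using $\eta=\eta_n$ in the same finite sample inequality gives $\mathcal R(T)\ge\mathcal V(H^{\eta_n})$ for every $T$. This is the last claim. □

## D Appendix: Proof of Theorem 4

*Bounds on the imbalance.* For $\pi_i\in[\alpha,1-\alpha]$,
$$\{H(\pi)-c\}^\top f=\sum_i(A_i-\pi_i)\varphi_i,\qquad\varphi_i=\frac{f_{i,1}}{\pi_i}+\frac{f_{i,0}}{1-\pi_i},\qquad\sum_i\varphi_i^2\le\frac{4n|f|_2^2}{\alpha^2}.$$
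This gives the bound in the first case. In the third case the summands are martingale differences with conditional variances at most $\varphi_i^2/4$, so $\beta(H(\pi))\le1/\alpha$.

In the fourth case the same calculation applies given the $U_j$. By Jensen's inequality, the weighting $H^\circ=E\{H(\pi)\mid A^n,W^n\}$ has $\beta(H^\circ)\le1/\alpha$.

*Relabelling.* Given the relabelled covariates, the original labels $\tau(i)$ form a uniformly random permutation. Hence $P_n(A_i=1)=\bar g(W_i)$. For a fixed $\varphi\in\mathbb R^n$ and $n\ge2$, conditioning on $\tau$ and using Hoeffding's variance formula gives
$$\mathrm{Var}(\varphi^\top A^n\mid W^n)\le L\varphi^\top\varphi+\frac1{n-1}\sum_{i,j}\varphi_i^2\{g_j(W_i)-\bar g(W_i)\}^2\le(L+\tfrac12)\varphi^\top\varphi .$$

*Identification of the efficient weights.* In the first case, put $H^\circ=H(\pi)$. In both the first and fourth cases, $\beta(H^\circ)\le C$ for a constant $C\ge1$. In both, $H^\circ$ agrees on the observed cells with a random vector $v$ that has $|v|_\infty\le1/\alpha$ and lies in a subspace of dimension $q$ determined by $W^n$. In the first case $q=1$. In the fourth, $v$ is constant on each group and arm, so $q\le2J_n$.

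Let $\Pi$ be the orthogonal projection onto this subspace, and let $h=\hat H-H^\circ$. Summing over an orthonormal basis gives $\|\Pi h\|^2\le qB(h)^2/(2n)$. Also $\langle H^\circ,h\rangle=\langle v,\Pi h\rangle$, $\|v\|\le\sqrt2/\alpha$, and $B(h)\le\hat\beta+C$. By Lemma A.1,
$$\|h\|^2=\langle\hat H,h\rangle-\langle H^\circ,h\rangle\le\frac{\eta C}2+\frac1\alpha\sqrt{\frac qn}\,\big(e^{5C^2/\eta}+C\big).$$
With $\eta=\eta_n$, this tends to zero. Trimming adds at most $\alpha^{-1}\sqrt{N/n}\to0$ to the distance from $H^\circ$. Thus $\|H^{\eta_n}-H^\circ\|\to0$.

It remains to compare $H^\circ$ with $H(\pi)$ in the fourth case. Let $\hat\pi_i$ be the treated fraction in the group of unit $i$, truncated to $[\alpha,1-\alpha]$. For a group of size $n_j$, we have $E_n(\hat\pi_i-\pi_i)^2\le1/(4n_j)$. Since conditional expectation minimizes mean squared error,
$$\|H^\circ-H(\pi)\|^2\le\|H(\hat\pi)-H(\pi)\|^2\le\frac{J_n}{4n\alpha^4}\to0 .\qquad\square$$

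## E Appendix: Review of standard results used in the proofs

**Minimax theorem** (Sion (1958)): Let a continuous function be convex in one argument and concave in the other, with both domains convex and one of them compact. Then the infimum over the first argument and the supremum over the second commute.

**Semidefinite duality** (Vandenberghe and Boyd (1996)): For a symmetric matrix $M$, strict feasibility of both programs gives
$$\max_{K\in\mathcal K}\mathrm{tr}(KM)=\eta\min\{\mathrm{tr}\,\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq M\}.$$

**Gaussian integration by parts:** Let $\xi\sim N(0,K)$, where $K$ may be singular. If $G$ is smooth and bounded with bounded gradient, then $E\{v^\top\xi\,G(\xi)\}=E\{(Kv)^\top\nabla G(\xi)\}$.

**van Trees inequality** (Gill and Levit (1995)): Consider a regular scalar model with information $I(\theta)$. Let the prior have a smooth density that vanishes at the ends of its compact support, with information $I_0$. Then the Bayes mean squared error is at least $\{EI(\theta)+I_0\}^{-1}$.

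**Berry–Esseen theorem:** Let independent centered variables $X_i$ have total variance $s^2>0$. The Kolmogorov distance between $\sum_iX_i/s$ and $N(0,1)$ is at most $C\sum_iE|X_i|^3/s^3$, for a universal constant $C$.

**Permutation variance** (Hoeffding (1951)): Let $(a_{ij})$ be an $n\times n$ array with zero row sums, and let $\tau$ be a uniformly random permutation. Then $\mathrm{Var}\sum_ia_{i\tau(i)}\le\sum_{i,j}a_{ij}^2/(n-1)$.
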